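# Weakly-Coupled Restless Bandits - Computational Limits of Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon restless bandits in which the arm model is fixed and the number of arms grows in proportion to a parameter $h$. For non-degenerate instances, simple policies have an optimality gap that is exponentially small in $h$. We ask whether scalable policies can achieve this without non-degeneracy. We prove that they cannot, provided that an exponentially hard one-way function is computable in logarithmic space. For every $c$ and $\delta>0$ there is one fixed instance on which every policy computed by circuits of size $h^c$ has gap at least $h^{-1-\delta}$, whatever its offline computation. The instance has identical two-action arms, one budget, and a unique optimal solution to its linear programming relaxation. Two further theorems use no hardness assumption. First, policies running in time polylogarithmic in $h$ can improve on the exponent $1$ for all instances if and only if $\mathsf P=\mathsf{PP}$, and in that case they can be exactly optimal. Second, it is undecidable whether a given policy has an exponentially small gap. All three theorems follow from a construction that makes a fixed restless bandit play an arbitrary bounded arithmetic game, using only fair coins and the activation budget.

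## I. Introduction

### A. Overview and Motivation

In a restless multi-armed bandit (RMAB) [1], a controller activates a fixed fraction of many Markovian arms in each period. We fix the arm model and the horizon, and let the number of arms be proportional to $h$. Dynamic programming over the state counts then takes time polynomial in $h$, but the degree of the polynomial grows with the number of states. The literature therefore seeks *scalable* policies, whose cost is nearly linear in $h$, and measures them by their normalized optimality gap.

Policies built from the linear programming (LP) relaxation have gap $O(h^{-1/2})$ on every instance [2]. Under a non-degeneracy condition the gap is $O(1/h)$ [3], and even exponentially small [4]. Degenerate instances are common. For those with a unique LP solution, Yan, Wang and Ying [5] obtain a gap of $\tilde O(1/h)$.

Fu, Moran and Niño-Mora [6] seek exponential convergence without non-degeneracy, in the wider model of weakly coupled gangs (WCGs). Their convergence is in probability: a deviation of any fixed size from the fluid trajectory has exponentially small probability. The resulting bound in expectation is $C_1e^{-C_2h}+\epsilon$, with constants that depend on the tolerance $\epsilon$ [6, Proposition 2].

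This leaves the main question open. Can a scalable policy be exponentially close to the true optimum *in expectation* on every instance? If not, which checkable condition describes the instances where this is possible? We show that there is a computational barrier at $1/h$, and that no checkable condition exists.

### B. Main Results and Roadmap

The paper has four contributions.

1. We embed any game against nature with a bounded arithmetic winning condition in a fixed RMAB (Theorem 1, Section III). A policy whose gap is below $h^{-1-\delta}$ must play the game well.

2. Assuming an exponentially hard one-way function computable in logarithmic space, we prove that no fixed polynomial amount of online computation gives a gap below $h^{-1-\delta}$ on all instances (Theorem 2, Section IV-A). The hard instances have a unique LP solution, so the exponent in [5] cannot be increased by a scalable policy. The bound extends to inequality budgets and to discounted and average reward.

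3. For policies running in polylogarithmic time, we prove that three guarantees over all instances are equivalent: a gap $O(h^{-1-\delta})$, an exponentially small gap, and exact optimality. Each holds if and only if $\mathsf P=\mathsf{PP}$ (Theorem 3, Section IV-B). Consequently, Theorem 2 cannot be made unconditional without proving $\mathsf P\ne\mathsf{PP}$.

4. We prove unconditionally that exponential optimality of a given policy is undecidable. Under the assumption of Theorem 2, the existence of a scalable exponentially optimal policy is undecidable too (Theorem 4, Section IV-C).

### C. Relations to the Literature

Known lower bounds for a fixed instance are of two kinds. Some bound the distance to the LP value [4], [7]. As noted in [7], these do not imply a lower bound on the distance to the optimum. Others apply to a restricted class of LP-based policies [5, Theorem 4.2]. Our bounds concern the true optimum and restrict only the amount of computation.

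Papadimitriou and Tsitsiklis [8] proved that restless bandits are PSPACE-hard. Their arms are heterogeneous and encode the input. Here the arms are identical and fixed once and for all, and the input comes from the system's own fluctuations. We share with [8] the use of the budget to enforce consistency between arms.

Several other ideas are borrowed. Games against nature are due to Papadimitriou [9]. Hardness through bounded Diophantine equations goes back to Manders and Adleman [10]. Polynomials encoded by coin tosses were recently used to prove undecidability for robust Markov decision processes [11]. Lemma 5 is the hashing argument of Impagliazzo and Levin [12], and Lemma 6 is Nepomnjaščiĭ's argument [13] with a count of quantifiers. The upper bound in Theorem 3 uses threshold circuits as in [14]. The new part is the embedding, whose central device makes the fluctuation cost exactly independent of the controller's decisions.

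Section II defines the model, Section III states the embedding, and Section IV states its consequences. Section V concludes, and the proofs are in the appendices.

## II. The Problem

We write $[n]_0=\{0,1,\dots,n\}$ and $a^+=\max\{a,0\}$. The symbol $\mathrm{Bin}(n)$ denotes the number of heads in $n$ tosses of a fair coin.

### A. System Model

An *RMAB instance* consists of the following data, none of which depends on $h$:

- a finite state space $S$ and the actions $0$ (passive) and $1$ (active);
- rational transition probabilities $p(s,a,s')$ and rational rewards $r(s,a)$;
- a horizon $T$;
- non-negative integers $y^0_s$, $s\in S$, with an even sum $N^0$.

The system of size $h$ has $N=hN^0$ arms, of which $hy^0_s$ start in state $s$. At each time $t\in[T]_0$, exactly $N/2$ arms are active. Given the actions, the arms move independently.

A *WCG instance* [6] allows finitely many arm models, called gangs, each with a finite action set. It also allows finitely many constraints in each period. Each constraint requires a sum over all arms, of a given function of the gang, state and action, to be non-positive. We take all data to be rational. An RMAB is a WCG with one gang.

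A policy $\phi$ may be randomized and history dependent, and must satisfy the constraints almost surely. Let $\Gamma^{\phi,h}$ be its expected total reward divided by $h$. Its *optimality gap* is
$$\Delta^{\phi,h}=\max_{\phi'}\Gamma^{\phi',h}-\Gamma^{\phi,h}.$$
The *LP relaxation* imposes the budget only in expectation. Its variables are the expected state-action frequencies in each period.

### B. Scalable Policies

A policy for the system of size $h$ has *size at most $B$* if its decisions are computed from the history and from random bits by Boolean circuits with at most $B$ gates in total. The circuits may depend arbitrarily on the instance and on $h$, so offline computation is free. This model includes look-up tables and finite-precision neural networks of comparable size. A policy that runs in time $h^c$ has size $h^{O(c)}$.

A *count policy* is a deterministic algorithm that maps $h$, $t$ and the state counts, written in binary, to feasible state-action counts. It is *polylogarithmic* if it runs in time $(\log h)^{O(1)}$.

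## III. Games in the Size Dimension

### A. Bounded Games

A *bounded formula* $\theta(n,x_1,\dots,x_k)$ is a string of quantifiers over $[n]_0$ followed by a Boolean combination of polynomial inequalities with integer coefficients.

A *game* is a bounded formula together with an assignment of each variable $x_i$ to the controller or to nature. At *level* $n\ge1$, the variables receive values in $[n]_0$ in order. The controller chooses its variables knowing all earlier values. Nature's variables are independent copies of $\mathrm{Bin}(n)$. The controller wins if $\theta(n,x)$ holds. Let $\mathrm{val}(n)$ be the largest winning probability.

We say that an RMAB instance *plays* the game if it has the following structure.

- It begins with a set-up phase, which determines disjoint events $E_1,E_2,\dots$. On $E_n$, the state counts at the end of this phase depend only on $(h,n)$ and can be computed in polylogarithmic time.
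- On $E_n$, the next $k$ periods produce $x_1,\dots,x_k$. A variable of the controller is the number of arms it activates among $n$ designated arms. A variable of nature is the number of heads among $n$ designated arms that toss fair coins. All other transitions in these periods are deterministic.

For a policy $\phi$, let $p^{\phi,h}(n)$ be the probability that $\theta(n,x)$ holds given $E_n$. We set it to zero if $E_n$ has probability zero. Always $p^{\phi,h}(n)\le\mathrm{val}(n)$.

### B. Embedding a Game in a Fixed Restless Bandit

**Theorem 1.** *From a game with $u$ universal quantifiers and a rational $\delta>0$, one can compute an RMAB instance that plays the game, together with a polylogarithmic count policy $\psi$. The instance has transition probabilities in $\{0,\frac12,1\}$ and a unique optimal LP solution. There are $\varepsilon\in(0,\frac14]$, depending only on $\delta$ and $u$, and $h_0$, such that the following hold.*

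*(i) For $h\ge h_0$, $1\le n\le h^\varepsilon$ and every policy $\phi$,*
$$\Delta^{\phi,h}\ \ge\ h^{-1-\delta}\bigl(\mathrm{val}(n)-p^{\phi,h}(n)\bigr).$$

*(ii) For the same $h$ and $n$, we have $h^{-1-\delta}\,\mathrm{val}(n)\le\Delta^{\psi,h}\le 1/h$.*

*(iii) If $\mathrm{val}(n)=0$ for all $n\ge1$, then $\psi$ is optimal for every $h$.*

Appendices A and B contain the proof.

The obstacle is that splitting arms between states normally changes the variance of later counts. This changes the value by an amount of order $\sqrt n$, which would swamp any arithmetic information. We therefore charge costs on two signed sums of the same coin tosses. Each sum has a law that does not depend on the controller's decision, while their joint law does. A single arm, left over when an odd number of arms are paired off, collects a reward that depends on the joint law. Its expected reward is an exact polynomial in the decisions, times a known positive weight.

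It is essential that $\varepsilon$ does not depend on the number $k$ of moves. At a fixed loss $h^{-\delta}$, the game can then involve $k\varepsilon\log_2h$ bits, with $k$ as large as we wish.

## IV. Limits of Fast Convergence

### A. A Barrier at $1/h$

**Assumption 1.** There are $\gamma>0$ and a length-preserving function $f$ on binary strings, computable in logarithmic space, with the following property. For all large $\ell$, every circuit of size $2^{\gamma\ell}$, given the image under $f$ of a uniform $\ell$-bit string, finds a preimage with probability at most $\ell^{-2}$.

This asks for an exponentially hard one-way function of low complexity. Goldreich's function [15], on an expander constructible in logarithmic space, is a candidate.

**Theorem 2.** *Suppose that Assumption 1 holds. For every $c\ge1$ and $\delta>0$ there is an RMAB instance with a unique optimal LP solution such that, for all sufficiently large $h$, every policy $\phi$ of size at most $h^c$ satisfies*
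$$\Delta^{\phi,h}\ge h^{-1-\delta}.$$

Appendix C contains the proof.

The bound holds at every large $h$, and the budget $N/2$ is always an integer. The policy $\psi$ has gap at most $1/h$ on the same instance, so the exponent is sharp there up to $\delta$. The instance must depend on $c$, because dynamic programming is polynomial in $h$.

**Corollary 1.** *Under Assumption 1, for every $c\ge1$ and $\delta>0$, the same lower bound holds for some fixed instance in each of the following settings.*

*(a) At most $N/2$ arms may be active.*

*(b) The horizon is infinite and rewards are discounted by a given rational factor in $(0,1)$.*

*(c) The objective is the long-run average reward.*

*In (b) and (c), the decision in each period is made by a circuit of size $h^c$ that reads the current states, random bits, and a memory written in the previous period.*

This is also proved in Appendix C. Setting (a) lies within the resource allocation scenario of [6, Assumption 1].

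### B. A Necessary and Sufficient Condition

Recall that $\mathsf{PP}$ is the class of problems decided by a majority of the computation paths of a polynomial-time machine. It contains $\mathsf{NP}$.

**Theorem 3.** *The following are equivalent.*

*(a) $\mathsf P=\mathsf{PP}$.*

*(b) Every WCG instance has a polylogarithmic count policy that is optimal at every $h$ for which the instance is feasible.*

*(c) Every RMAB instance has a polylogarithmic count policy whose gap is exponentially small in $h$.*

*(d) For some $\delta>0$, every RMAB instance with a unique optimal LP solution has a polylogarithmic count policy with gap $O(h^{-1-\delta})$.*

Appendix D contains the proof. Thus, for these policies, any uniform improvement of the exponent $1$ is as hard as exact optimal control of all WCGs.

### C. No Checkable Replacement for Non-Degeneracy

**Theorem 4.** *Fix $\delta>0$. There is an algorithm that maps an integer polynomial $P$ to an RMAB instance with a unique optimal LP solution and a polylogarithmic count policy $\psi$, such that:*

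*(a) if $P$ has no root in the non-negative integers, then $\psi$ is optimal for every $h$;*

*(b) if $P$ has such a root, then $\Delta^{\psi,h}\ge h^{-1-\delta}$ for all large $h$.*

*Hence it is undecidable whether a given policy has an exponentially small gap on a given instance.*

*Under Assumption 1, for any fixed $c\ge2$, the algorithm can be chosen so that the bound in (b) holds for every policy of size at most $h^c$. It is then undecidable whether an instance admits policies of size at most $h^c$ with an exponentially small gap.*

Appendix E contains the proof. Non-degeneracy can be checked by linear programming. Theorem 4 shows that no such test is both necessary and sufficient when the benchmark is the true optimum.

## V. Conclusions

Exponential convergence in probability to the fluid trajectory does not extend to exponential convergence in expectation to the optimum. Under Assumption 1, scalable policies cannot beat $1/h$ by a polynomial factor on all instances, even in Whittle's two-action model with a unique LP solution. Without any hardness assumption, exponential optimality is undecidable.

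The hard instances have very many states and rely on exact ties between rewards. Our results do not determine the best scalable rate for generic instances or for small state spaces.

## Appendix A. Programs for Restless Bandits

We use $W$ *working groups* and $W$ *auxiliary groups*, each of $h$ arms, so the budget is $Wh$. The state of an arm records the time, its group, and one of four labels: *blank*, *marked*, *head* or *tail*. A *count* is the number of arms in one working group that carry one given label. A *form* is a sum of counts with signs $\pm1$, each taken from a different group.

All rewards are non-positive, and we call their negatives costs. Each period executes one instruction. Labels change only as stated.

- **Choose**, on groups not used before, which are blank. Their active arms become marked.
- **Split**, on one group. Its marked arms become heads if active and tails if passive.
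- **Flip**, on some groups. Their marked arms become heads or tails by fair coin tosses, whatever their actions.
- **Erase**, on some groups. All their arms become blank.
- **Check$(F,M)$**, for a form $F$ and a rational weight $M>0$, as described below.

In the first four instructions, activating a working arm costs $1$, unless the instruction reads that arm's action. Nothing else has a cost. The auxiliary arms can always complete the budget.

In Check$(F,M)$, each arm has a preferred action and pays $M$ for taking the other one. Let $j$ be the number of negative terms of $F$. The arms that prefer to be active are:

- the counted arms in each group with a positive sign;
- the uncounted arms in each group with a negative sign;
- all arms in $W-j$ of the auxiliary groups.

Their number is $Wh+F$. The least cost of the period is therefore $M|F|$.

To *load* a new group with a form $F$, we execute Choose on it and then Check$(y-F,M)$, where $y$ is its marked count. The weight $M$ is one plus the sum, over all later periods, of the largest cost that one arm can pay. These weights are fixed backwards from the end of the program. The load is *correct* if $y=\min\{h,F^+\}$.

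Let $V_t$ be the optimal expected total reward from time $t$ onwards. The *regret* of an action is $V_t$ minus the sum of its reward and the expected value of $V_{t+1}$. Regrets are non-negative. By telescoping, $h\Delta^{\phi,h}$ is the expected sum of the regrets of $\phi$.

**Lemma 1.** *In every state, an action that makes a load incorrect has regret at least $1$.*

*Proof.* Consider two states just after the check that differ in one arm. From one of them, the controller can follow an optimal policy for the other by simulating that arm. This is feasible because the budget involves only actions. Only that arm's costs change, so the two optimal values differ by at most $M-1$.

Suppose that $y$ differs from its correct value by $j\ge1$. Correct the actions of $j$ arms and adjust the auxiliary arms. The cost of the check falls by $Mj$, and the later value falls by at most $(M-1)j$. ∎

## Appendix B. Proof of Theorem 1

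By Stirling's formula, there is an absolute rational constant $c_0\in(0,1)$ such that
$$\mathbb P\{\mathrm{Bin}(m)=\lfloor m/2\rfloor+a\}\ge c_0/\sqrt m\qquad\text{for integers } m\ge1,\ 0\le a\le\sqrt m. \tag{1}$$

### A. Reduction to a Weighted Polynomial Payoff

A *gate* is an integer polynomial of degree at most one in each of seven arguments. Each argument is a variable or $n$, and repetitions are allowed.

**Lemma 2.** *From a quantifier-free formula $\theta_0(n,v)$, one can compute finitely many gates in $n$, $v$ and further variables with the following property. For $n\ge1$ and $v$ with entries in $[n]_0$, the formula holds if and only if the further variables have values in $[n]_0$ at which all gates vanish.*

*Proof.* Remove negations, and replace each inequality $P\ge0$ by $P-s=0$ with a new variable $s\ge0$. Combine equations by sums of squares for conjunctions and by products for disjunctions. This gives one equation $P_1=P_2$, where both sides have non-negative coefficients.

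The new variables, and all numbers met in evaluating $P_1$ and $P_2$, can be taken below $(n+1)^D$ for a computable constant $D$. Write each of them with $D$ digits in base $n+1$. Every step of schoolbook addition and multiplication has the form
$$v_1v_2+v_3+v_4-(n+1)v_5-v_6=0,$$
where all $v_i$ are digits. This is a gate. So are the conditions $v_1=0$, $v_1=1$ and $v_1=v_2$. ∎

We extend the game as follows. After $x_1,\dots,x_k$, the controller chooses $z\in[n]_0$. The quantifiers of $\theta$ are then treated in order. For an existential quantifier, the controller chooses the value. For a universal quantifier, nature draws four variables $\xi_1,\dots,\xi_4$, which stand for the value
$$y=\min\Bigl\{n,\ \sum_{i=1}^4(\xi_i-\lfloor n/2\rfloor)^2\Bigr\}. \tag{2}$$
By Lagrange's four-square theorem and (1), each value in $[n]_0$ has probability at least $c_0^4/n^2$.

Let $\theta_0$ be the conjunction of the quantifier-free part of $\theta$ with the conditions that define $\lfloor n/2\rfloor$ and the values (2). Let $Q_1,Q_2,\dots$ be its gates. At the end, the controller chooses all remaining variables of these gates.

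Put
$$\beta(j)=\binom{2j}{j}4^{-j},\qquad w(v)=\frac{\beta(v)\beta(n-v)}{v+1},\qquad \omega=w(n).$$
The sequence $\beta$ decreases, $\beta(n)\ge1/(2n+1)$, and $\beta(v)\beta(n-v)\le\beta(n)$. Hence, for $n\ge1$ and $v\in[n]_0$,
$$\frac1{6n^2}\le\omega\le\min\Bigl\{\frac14,\frac1n\Bigr\},\qquad w(v)\ge\omega^2,\qquad v\,w(v)\le n\omega. \tag{3}$$

Fix an integer $K_1$ with $4^{-K_1}\le c_0^4$, and set $K=28+(2+K_1)u$. Let $\Omega_j$ be the product of $w(v)^2$ over the seven arguments $v$ of $Q_j$. The payoff of the extended game is
$$\Pi=z\,w(z)\Bigl(\omega^K-\sum_j\Omega_jQ_j^2\Bigr). \tag{4}$$

**Lemma 3.** *Let $n\ge1$ and $\eta_n=n\omega^{K+1}$. Given $x$, the largest expected payoff is $\eta_n$ if $\theta(n,x)$ holds, and $0$ otherwise. Moreover $(6n^2)^{-K-1}\le\eta_n\le1$.*

*Proof.* If $\theta(n,x)$ holds, the controller can make all gates vanish, whatever nature does. By (3), the choice $z=n$ is best, and it gives $\eta_n$.

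If $\theta(n,x)$ fails, there is a refuting rule for the universal quantifiers. Against any strategy, nature follows this rule with probability at least $(c_0^4/n^2)^u\ge\omega^{(2+K_1)u}$. In that event some gate is a non-zero integer. Since $\Omega_j\ge\omega^{28}$, the bracket in (4) has non-positive expectation. The choice $z=0$ is therefore best.

The bounds on $\eta_n$ follow from (3). ∎

### B. Paying the Payoff

**Lemma 4.** *There is a final block of instructions, independent of $h$ and $n$, with the following property. Suppose that one group has $n$ marked arms, and that each variable $v$ of the extended game has a group with $v$ heads and $n-v$ tails. Then the least expected cost of the block is*
$$C(n)-\kappa\Pi,$$
*where $\kappa\in(0,1]$ is a constant, $C(n)$ depends only on $n$, and $\Pi=0$ for $n=0$. An optimal play needs a bounded number of arithmetic operations on the counts.*

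*Proof.* By Lemma 1, an optimal play makes every load correct.

*Sensors.* A *sensor* for $v$, which is a variable or $n$ itself, consists of four new groups. They are loaded with $v$, $v$, $n-v$ and $n-v$, at no cost, and then flipped. Let $A$ be the number of heads in the first two groups, and $B$ the number in the last two. Define
$$U=A+B-n,\qquad U'=A+\bigl(2(n-v)-B\bigr)-n.$$
Both are forms, because $2(n-v)-B$ is the number of tails in the last two groups. Each has the law of $\mathrm{Bin}(2n)-n$, whatever $v$ is.

On the other hand, $U+U'=2(A-v)$ and $U-U'=2(B-n+v)$. Since $A$ and $B$ are independent,
$$\mathbb P\{U=U'=0\}=\beta(v)\beta(n-v)=(v+1)w(v),$$
$$\mathbb P\{U=U'=1\}=\binom{2v}{v+1}4^{-v}\beta(n-v)=v\,w(v).$$
Let $\chi_1$ be the indicator of $U=U'=1$. Let $\chi_0$ be the indicator of $U=U'=0$, minus $\chi_1$. Then
$$\mathbb E\chi_1=w(v)\,v,\qquad \mathbb E\chi_0=w(v). \tag{5}$$

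We use one sensor for $z$, $K$ sensors for $n$, and two sensors for each argument of each gate. Write $Q_j^2$ as a polynomial of degree at most one in each of the values of its fourteen sensors. In each monomial, replace a value that occurs by its $\chi_1$, and insert $\chi_0$ for each value that does not occur. Call the result $G_j$. By (5) and independence, $\mathbb EG_j=\Omega_jQ_j^2$.

Let $G$ be the $\chi_1$ of the sensor for $z$, multiplied by
$$\prod_{K\text{ sensors for }n}\chi_0\ -\ \sum_jG_j.$$
Then $\mathbb EG=\Pi$.

Collect all the forms $U$ and $U'$ in a vector $\mathbf U\in\mathbb Z^d$. Let $\mathbf U^*$ be the point of the box $\mathcal B=\{-1,0,1,2\}^d$ nearest to $\mathbf U$. The function $G$ depends only on which coordinates equal $0$ and which equal $1$, so $G(\mathbf U)=G(\mathbf U^*)$. Choose a rational $\kappa\in(0,1]$ such that $\rho=2\kappa G$ satisfies $|\rho|\le1/4$.

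*The last checks.* Load one more group with $n$ and flip it. Its head count $R$ is independent of $\mathbf U$, and is odd with probability $1/2$ when $n\ge1$. Next, execute Choose on new groups with marked counts $\tau_e$, for $e\in\mathcal B$, and $\nu$. With $L=4d+1$, follow this by checks of total least cost
$$\sum_{e\in\mathcal B}(L-\rho(e))\,\tau_e+\Bigl\|\mathbf U-\sum_{e\in\mathcal B}\tau_e\,e\Bigr\|_1+(L+1)\Bigl|\sum_{e\in\mathcal B}\tau_e+2\nu-R\Bigr|. \tag{6}$$

Forms do not allow the coefficient $2$. To obtain it, give each of these groups a twin, chosen in the same period, and replace twice a count by the sum of the twins. Add a check on the difference of each pair of twins, with a weight larger than the sum of the weights in (6). Making the twins equal then lowers the cost, so the minimum is that of (6).

Let $j=\sum_e\tau_e$. Since $\|e\|_1\le2d$, the cost (6) is at least $\|\mathbf U\|_1+j(2d+\frac34)$.

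If $R$ is even, the minimum is therefore $\|\mathbf U\|_1$, attained at $j=0$ and $\nu=R/2$.

If $R$ is odd, both $j=0$ and $j\ge2$ cost at least $\|\mathbf U\|_1+L+\frac12$. Taking $j=1$, $e=0$ and $\nu=(R-1)/2$ costs at most $\|\mathbf U\|_1+L+\frac14$. So the minimum has $j=1$. Every $e\ne\mathbf U^*$ is farther from $\mathbf U$ by at least $1$, while $\rho$ varies by at most $1/2$. The minimum is thus attained at $e=\mathbf U^*$, and equals
$$L+\sum_{i=1}^d\mathrm{dist}(U_i,[-1,2])-\rho(\mathbf U).$$

In both cases, every term other than $\rho(\mathbf U)$ involves at most one coordinate of $\mathbf U$. Its expectation therefore depends only on $n$. For $n\ge1$, the remaining term contributes $-\frac12\mathbb E\rho(\mathbf U)=-\kappa\Pi$. For $n=0$, the least cost is zero. ∎

### C. The Program and Its Optimality Gap

Choose $J\ge1$ such that $\varepsilon=2^{-J-1}$ satisfies $2\varepsilon(K+2)<\delta$. Then $\varepsilon$ depends only on $\delta$ and $u$. Three working groups start marked, and all other groups start blank. The program is as follows.

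1. Let $n_0=h$ be the marked count of the first group. Flip the other two. Load a new group with their total number of heads minus $n_0$, and call its marked count $n_1$.
2. For $j=2,\dots,J$, load two new groups with $n_{j-1}$ and flip them. Load a new group with their total number of heads minus $n_{j-1}$, and call its marked count $n_j$.
3. Put $n=n_J$. Erase all groups used so far, except the one holding $n$. Load a new group with $n$ for each variable of the extended game.
4. For each variable in order, execute Split on its group if it belongs to the controller, and Flip otherwise. The variable's value is the head count.
5. Execute the block of Lemma 4.

Let $W$ be the number of working groups used. Steps 1–3 form the set-up phase. Let $E_n$ be the event that all loads in this phase are correct and $n_J=n$. Let $E_{\rm bad}$ be the event that one of them is incorrect. On $E_n$, at the end of the set-up, each group is either entirely blank or has $n$ marked arms and all others blank. So the instance plays the game.

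With correct loads, $n_j$ is distributed as $(\mathrm{Bin}(2n_{j-1})-n_{j-1})^+$. Let $q_h$ be the law of $n_J$ for this chain. Coupling the chain with the actual system up to the first incorrect load gives, for every policy,
$$\mathbb P(E_n)+\mathbb P(E_{\rm bad})\ge q_h(n). \tag{7}$$

By (1), if $n_{j-1}=m\ge16$, then $n_j\in[\sqrt m/2,\sqrt m]$ with probability at least $c_0/6$. For large $h$, it follows by induction that $n_{J-1}\in[h^{4\varepsilon}/4,h^{4\varepsilon}]$ with probability at least $(c_0/6)^{J-1}$. One more application of (1) gives
$$q_h(n)\ge(c_0/6)^Jh^{-2\varepsilon}\qquad(1\le n\le h^\varepsilon).$$
By Lemma 3 and the choice of $\varepsilon$, for all large $h$,
$$\kappa\,\eta_n\,q_h(n)\ge h^{-\delta}\qquad(1\le n\le h^\varepsilon). \tag{8}$$

Let $\mathrm{val}(n;x_1,\dots,x_i)$ be the largest winning probability after the first $i$ moves. On $E_n$, Lemmas 3 and 4 show that the optimal value after these moves is
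$$-C(n)+\kappa\eta_n\,\mathrm{val}(n;x_1,\dots,x_i).$$
A move of the controller therefore has regret at least $\kappa\eta_n$ times the decrease in $\mathrm{val}$. A move of nature leaves $\mathrm{val}$ unchanged in expectation. Summing over the $k$ moves, and using Lemma 1 for the set-up, we get
$$h\Delta^{\phi,h}\ge\mathbb P(E_{\rm bad})+\kappa\eta_n\,\mathbb P(E_n)\bigl(\mathrm{val}(n)-p^{\phi,h}(n)\bigr).$$
Since $\kappa\eta_n(\mathrm{val}(n)-p^{\phi,h}(n))\in[0,1]$, inequalities (7) and (8) give part (i).

Let $\psi$ make all loads correct, incur no avoidable activation or check cost, set all its variables to zero, and play the final block as in Lemma 4. This is a polylogarithmic count policy. It has no regret in the set-up, and it obtains $\Pi=0$ because $z=0$. Hence
$$h\Delta^{\psi,h}=\kappa\sum_{n\ge1}q_h(n)\,\eta_n\,\mathrm{val}(n).$$
Together with (8), this gives parts (ii) and (iii).

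### D. Uniqueness of the LP Solution

Costs are non-negative, so it suffices to show that exactly one LP solution has zero cost.

In the LP, a flip divides the marked mass into equal halves. A check has zero cost exactly when all mass takes its preferred action. By the budget, this is possible exactly when the checked form vanishes.

The form loaded in Step 1 vanishes, so zero cost forces $n_1=0$. By induction, every later load has mass zero, and no split has any marked mass to act on. Also $\mathbf U=0$ and $R=0$. Zero cost in (6) and in the twin checks then forces all $\tau_e$, $\nu$ and their twins to vanish.

Thus, outside the checks, all working mass is passive, and the budget forces all auxiliary mass to be active. In the checks, all mass takes its preferred action. This specifies one solution, which is feasible and has zero cost. The proof of Theorem 1 is complete. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

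We use the following published fact [13], [16, Section III.4].

**Fact 1.** Every predicate of non-negative integers that is decidable in logarithmic space, with arguments in binary, is defined by a first-order formula in $+$, $\times$ and $\le$ whose quantifiers are bounded by polynomials in the arguments.

When the arguments are at most $n$, writing each quantified number in base $n+1$ turns such a formula into a bounded formula in our sense.

We also need the residues of $\mathrm{Bin}(n)$ to be nearly uniform. Let $\lambda\ge1$ and $n\ge16^\lambda$. By Fourier inversion, for every $a$,
$$\bigl|\mathbb P\{\mathrm{Bin}(n)\equiv a \pmod{2^\lambda}\}-2^{-\lambda}\bigr|\le\cos(\pi2^{-\lambda})^n\le e^{-4^\lambda}. \tag{9}$$

**Lemma 5.** *Under Assumption 1, there is a predicate $\mathcal R(\sigma,\zeta)$, for $\sigma\in\{0,1\}^{8\ell}$ and $\zeta\in\{0,1\}^\ell$, that is decidable in logarithmic space and has the following property. For all large $\ell$ and every randomized circuit of size $2^{\gamma\ell/2}$, with probability at least $\ell^{-3}$, a uniform $\sigma$ has a witness $\zeta$ with $\mathcal R(\sigma,\zeta)$ and the circuit fails to output one.*

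*Proof.* Read $\sigma$ as a tuple $(i,A,g,v)$, ignoring unused bits. Here:

- $i\in[\ell]_0$ is written with $\lceil\log_2(\ell+1)\rceil$ bits, and an out-of-range value has no witness;
- $A:\{0,1\}^i\to\{0,1\}^\ell$ is an affine Toeplitz map over $\mathbb F_2$;
- $g:\{0,1\}^\ell\to\{0,1\}^{i+2}$ is a linear Toeplitz map;
- $v\in\{0,1\}^{i+2}$.

A witness is a string whose first $i$ bits $\zeta'$ satisfy $g(f(A\zeta'))=v$. For uniform $\sigma$ and given $i$, the values of $A$ are uniform and pairwise independent, and $g$ maps two distinct points to the same value with probability $2^{-i-2}$.

Let $\mu$ be the law of $f$ at a uniform input. Fix $i$ such that the set $Y=\{y:2^{-i-1}<\mu(y)\le2^{-i}\}$ has mass at least $1/(\ell+1)$. Call $(y,A,g)$ *good* if $y\in Y$, $y$ lies in the image of $f\circ A$, and no other point of that image has the same value under $g$.

For $y\in Y$, put $m=2^i\mu(y)\in(\frac12,1]$. By Bonferroni's inequality, $y$ lies in the image with probability at least $m-m^2/2\ge3/8$. Given $A$, a collision under $g$ has probability at most $1/4$. So the triple is good with probability at least $1/4$.

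Suppose that a circuit fails, in the sense of the lemma, with probability $\alpha$. Given $y$ drawn from $\mu$, draw $A$ and $g$ and run the circuit on $(i,A,g,g(y))$, with uniform unused bits. For a good triple there is a witness, and every witness gives a preimage $A\zeta'$ of $y$.

For fixed $A$ and $g$, distinct good $y$ have distinct values $g(y)$, and each has mass at most $4\cdot2^{-i-2}$. The value $i$ has probability at least $1/(2(\ell+1))$ under uniform $\sigma$. So the probability that the triple is good and the circuit fails is at most $8(\ell+1)\alpha$. We invert $f$ with probability at least
$$\frac1{4(\ell+1)}-8(\ell+1)\alpha.$$
After its random bits are fixed, the inverter has size at most $2^{\gamma\ell}$. The displayed quantity is therefore at most $\ell^{-2}$, which gives $\alpha\ge\ell^{-3}$ for large $\ell$. ∎

Given $k$ and $\lambda$, put $\ell=k\lambda$ and $n=16^\lambda$. For $x\in[n]_0^{9k}$, let $\sigma(x)$ concatenate the $\lambda$ lowest bits of each of $x_1,\dots,x_{8k}$. Let $\zeta(x)$ do the same for $x_{8k+1},\dots,x_{9k}$.

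**Lemma 6.** *There is a number $u$ with the following property. For every $k$, there is a bounded formula $\theta_k$ with at most $u$ universal quantifiers such that, for all large $\lambda$, $\theta_k(16^\lambda,x)$ holds if and only if $\mathcal R(\sigma(x),\zeta(x))$ holds.*

*Proof.* Let a logarithmic-space machine decide $\mathcal R$ on inputs of length $m=9k\lambda$ within $m^a$ steps, where $a$ is an integer. Let its halting configurations repeat. A configuration takes $O(\log m)$ bits. Put $s=\lceil\sqrt m\rceil$. For fixed $k$ and large $\lambda$, a list of $s+1$ configurations takes at most $\lambda$ bits, so it is a number in $[n]_0$.

One configuration leads to another in $s^j$ steps if and only if there exists such a list joining them in which, for every index, the entry leads to the next in $s^{j-1}$ steps. Unfold this $2a$ times. We obtain a formula for acceptance with a number of quantifiers independent of $k$.

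Apart from reading the input, its atoms express the relation $n=16^\lambda$, the value of $s$, the entries of a list, the initial and accepting configurations, the head position, and one step of the machine given the scanned symbol. These are logarithmic-space predicates that do not involve $k$, when $m$ is treated as an argument. Fact 1 gives fixed formulas for them.

The statement that input bit $p$ equals $b$ is expressed by
$$\exists v\ \exists j:\quad j<\lambda\ \wedge\ \mathrm{bit}_j(v)=b\ \wedge\ \bigvee_{i=1}^{9k}\bigl(v=x_i\wedge p=(i-1)\lambda+j\bigr).$$
The bit predicate also has a fixed formula by Fact 1. Thus $k$ enters only through this disjunction and the equation $m=9k\lambda$, and both are quantifier-free. Moving all quantifiers to the front proves the lemma. ∎

*Proof of Theorem 2.* We may assume that $\delta$ is rational. Let $\varepsilon$ be given by Theorem 1 for $\delta/2$ and the number $u$ of Lemma 6. Choose an integer $k\ge16(c+3)/(\gamma\varepsilon)$. Consider the game $\theta_k$ in which nature draws the first $8k$ variables and the controller chooses the last $k$. Take the instance given by Theorem 1.

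For large $h$, put $\lambda=\lfloor(\varepsilon/4)\log_2h\rfloor$, $n=16^\lambda$ and $\ell=k\lambda$. Then
$$n\le h^\varepsilon,\qquad h^{c+3}\le2^{\gamma\ell/2},\qquad \ell=\Theta(\log h).$$
The value $\mathrm{val}(n)$ is the probability that $\sigma(x)$ has a witness. By (9), the law of $\sigma(x)$ is within $o(\ell^{-3})$ of uniform in total variation.

Suppose that a policy $\phi$ of size at most $h^c$ has gap below $h^{-1-\delta}$. Theorem 1(i) gives
$$\mathrm{val}(n)-p^{\phi,h}(n)<h^{-\delta/2}=o(\ell^{-3}). \tag{10}$$
Lemma 5, applied to a constant circuit, shows that $\mathrm{val}(n)\ge\ell^{-3}-o(\ell^{-3})$. So $E_n$ has positive probability. By averaging, we can fix the random bits of $\phi$ and a set-up history in $E_n$ for which the winning probability is at least $p^{\phi,h}(n)$. We build these into a circuit.

On input $\sigma$, the circuit simulates the $9k$ periods of the game. For each move of nature, it samples $n$ coin tosses conditioned on their sum having the residue prescribed by $\sigma$. It does so by rejection, with $n$ attempts. By (9), all attempts fail with probability at most $\exp(-n2^{-\lambda-1})$. The circuit computes the actions with $\phi$ and outputs $\zeta(x)$. Its size is at most $h^{c+3}$.

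For uniform $\sigma$, the simulated play is within $o(\ell^{-3})$ of the real play in total variation. By (10), the probability that $\sigma$ has a witness and the circuit finds none is $o(\ell^{-3})$. This contradicts Lemma 5. All thresholds on $h$ are independent of $\phi$. ∎

*Proof of Corollary 1.* In each case, start from the instance of Theorem 2 for $c+2$ and $\delta/2$.

(a) Add to the active reward a constant $\Lambda$ that exceeds the largest total cost of one arm. Given a policy for the inequality budget, run it on a virtual system, and activate extra arms in the real system to reach $N/2$. The virtual state of an arm is simulated from the first time that it is activated in this way. Each extra activation earns $\Lambda$ and adds at most $\Lambda$ in costs. The new policy is therefore at least as good, and has size at most $h^{c+2}$. So the two optimal values coincide and the bound transfers.

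(b) Divide the rewards of period $t$ by the $t$th power of the discount factor. After time $T$, send all arms to a state with zero reward.

(c) After time $T$, return every arm to the initial state of its group. The optimal average reward is the finite-horizon optimum divided by $T+1$. Given the memory at the start of any cycle, the controller acts in that cycle as a policy of size at most $h^{c+2}$. The average gap is therefore at least $h^{-1-\delta/2}/(T+1)$, which exceeds $h^{-1-\delta}$ for large $h$. ∎

## Appendix D. Proof of Theorem 3

The implications (b)⇒(c)⇒(d) are immediate.

*(d)⇒(a).* We may assume that $\delta$ is rational. It is $\mathsf{PP}$-complete to decide whether a Boolean formula $\mathcal F$ in $m$ variables is satisfied by more than half of its assignments [17]. We may exclude ties. Indeed, two extra variables turn $s$ satisfying assignments out of $2^m$ into $2s+2^m-1$ out of $2^{m+2}$, and this preserves the answer.

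Encode $\mathcal F$ in the binary expansion of a number $n$, padded so that $n\ge16^m$. In the game, the controller chooses $x_1$ and nature then draws $x_2$. The controller wins if $x_1\bmod2$ equals the value of $\mathcal F$ on the $m$ lowest bits of $x_2$. Boolean formulas can be evaluated in logarithmic space [18], so Fact 1 makes this a bounded formula. By (9), the parity of $x_1$ that disagrees with the majority value lowers the winning probability by at least $2^{-m}\ge1/n$.

Take the instance of Theorem 1 for this game and $\delta/3$, and a count policy given by (d). Put $h=n^D$, for a fixed integer $D\ge\max\{1/\varepsilon,3/\delta\}$. On $E_n$, the state counts are determined by $(h,n)$, and so is the policy's choice of $x_1$.

If this choice has the wrong parity, or if $E_n$ has probability zero, Theorem 1(i) gives a gap of at least
$$h^{-1-\delta/3}/n\ge h^{-1-2\delta/3}.$$
For large $n$, this contradicts (d). One evaluation of the policy therefore decides the majority problem in time polynomial in $\log n$. Hence $\mathsf P=\mathsf{PP}$.

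*(a)⇒(b).* We use two published facts. Iterated addition, iterated multiplication, division and comparison of binary integers lie in DLOGTIME-uniform $\mathsf{TC}^0$ [19]. This class is closed under composition, and consists of the predicates definable in first-order logic with $+$, $\times$ and majority quantifiers over input positions [20].

Fix a WCG instance. Consider the predicate that a state-action count vector $\mathbf z$ is optimal at time $t$ and state count vector $\mathbf y$, with $h$, $\mathbf y$ and $\mathbf z$ written in *unary*.

There are polynomially many count vectors. Each transition probability between them is a sum of polynomially many products of multinomial coefficients and powers of fixed rationals. After clearing denominators, all values in the dynamic program are integers with $O(h)$ bits. We flag as infeasible any action that violates a constraint or can lead to an infeasible state, and any state with no feasible action.

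Each of the $T+1$ steps of the backward recursion is a fixed composition of the operations above, applied in parallel to polynomially many entries. The predicate is therefore in uniform $\mathsf{TC}^0$. It is defined by a fixed formula whose existential, universal and majority quantifiers range over numbers of $O(\log h)$ bits.

Now write $h$, $\mathbf y$ and $\mathbf z$ in binary. The atoms of the formula are decidable in time polynomial in $\log h$. If $\mathsf P=\mathsf{PP}$, each quantifier preserves this property. So the predicate is decidable in polylogarithmic time. Since also $\mathsf P=\mathsf{NP}$, an optimal $\mathbf z$ can be found bit by bit in polylogarithmic time. ∎

## Appendix E. Proof of Theorem 4

We may assume that $\delta$ is rational. Let $\theta_P(n)$ be the bounded formula stating that $P$ has a root with all coordinates in $[n]_0$. It has no universal quantifiers. Apply Theorem 1 to the game with this formula and no moves.

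If $P$ has no root, then $\mathrm{val}(n)=0$ for all $n$, and Theorem 1(iii) gives (a). If $P$ has a root, then $\mathrm{val}(n)=1$ for all large $n$, and Theorem 1(ii) gives (b). By the Davis–Putnam–Robinson–Matiyasevich theorem [21], no algorithm decides whether an integer polynomial has a root in the non-negative integers. This proves the first undecidability statement.

For the second, use the formula $\theta_P\wedge\theta_k$, with $\theta_k$, $k$ and the moves as in the proof of Theorem 2. The number of universal quantifiers is unchanged, and hence so are $\varepsilon$ and $k$.

If $P$ has no root, $\psi$ is again optimal. It has size $h(\log h)^{O(1)}$, which is at most $h^c$ for large $h$. If $P$ has a root, the game agrees with that of Theorem 2 at all large levels, and the proof of Theorem 2 applies unchanged. ∎
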